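# The Minimax Cost of Retraining via Packing Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

How often must a deployed model be replaced when the learner may watch the data before deciding? Sima et al. (2026) optimized retraining times for a given learning curve, but their lower bounds reach data-dependent times only under an extra assumption. We determine the minimax cost over *all* update rules for every *regular* model. This means a well-specified i.i.d. model of bounded diameter whose Hellinger and $\chi^2$ divergences are comparable to the loss, a squared metric. Suppose each change of the deployed predictor costs $\lambda$, and $\lambda$ is below the trivial bound on the total loss. Then, up to constants depending only on the regularity constant, the minimax cost is the full-retraining risk plus $\lambda$ times the depth of the deepest *packing tree* in the model. The same trees give the cost under a known number of distribution changes up to constants, and the risk under a hard budget of $S$ updates in $T$ rounds up to a factor $2^{O(S)}\log T$. For convex regular models, a fixed schedule computed from the minimax learning curve attains the minimax cost within a constant. For nonconvex ones, the learning curve can misjudge the trade-off by a polynomial factor.

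## 1 Introduction

A model that serves predictions for a long time is usually replaced many times, and every replacement has to be validated and rolled out. Replacing it too seldom wastes the data collected in the meantime. *Which property of a learning problem decides how many replacements it needs?*

Sima et al. (2026) propose the learning curve as the answer. They study an online learner that retrains $S$ times in $T$ rounds. If its loss after $n$ samples decays as $n^{-\alpha}$, their schedule has cumulative risk of order $T^{(1-\alpha)/(1-\alpha^{S+1})}$, so $O(\log\log T)$ updates match full retraining. Their matching lower bound concerns a given training oracle and update times fixed in advance. It extends to adaptive rules only if the lower envelope of the curve is assumed to survive conditioning on the decision to update.

This leaves the minimax question open. A learner could keep a good predictor indefinitely and replace only the bad ones. It could also choose each predictor for its chance of lasting. We show that these options can matter polynomially, and we identify the quantity that accounts for them.

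**Our Contributions.** We work with regular models (Section 2), the usual setting of metric entropy theory. They include bounded regression with Gaussian noise and classification with random label noise, under a fixed input distribution. The model and the horizon are known, and only changes of the deployed predictor are charged.

Our main result, Theorem 3.3, states that at every nontrivial price $\lambda$ per update,

$$\text{minimax cost}\;\asymp\;\inf_{\varepsilon>0}\{\log M(\varepsilon)+T\varepsilon^2\}\;+\;\lambda D_{\lambda,T}.$$

Here $M$ is the packing number, and the first term is the classical risk of full retraining. The new quantity $D_{\lambda,T}$ is the largest depth of a tree of nested packings in which a node of scale $\varepsilon$, below a parent of scale $\varepsilon'$, has at least $\exp(\lambda\varepsilon^2/\varepsilon'^2)$ children. No condition on the growth of the entropy is needed, and no logarithm is lost. Theorem 3.4 uses the same trees to give the risk for each fixed budget $S$ up to a logarithm. Theorem 3.6 extends the constant-factor formula to a known number of change points.

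We also show how far the learning curve goes. For convex regular models it determines the cost up to constants, and the power-law rate of Sima et al. is optimal against every update rule and every estimator (Theorem 3.1). In contrast, for each $\alpha\in(0,1)$ there is a nonconvex regular model with minimax curve $n^{-\alpha}$ in which *one* update matches full retraining up to a logarithm (Proposition 3.7).

**Related Work.** The description of minimax risk by local entropy goes back to Le Cam (1973) and Birgé (1983); Neykov (2023) gives a constant-factor form for bounded convex Gaussian models. Cumulative risk with free updates is governed by global entropy (Haussler & Opper, 1997; Yang & Barron, 1999; Mourtada, 2023). We claim no novelty for the first term of our formula.

Switching budgets are well studied for experts and convex optimization (Altschuler & Talwar, 2018; Sherman & Koren, 2021). Schedules with $\log\log T$ stages appear in stochastic bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016). Our lower bounds share with Gao et al. (2019) the idea of finding a time window with no update. Priced retraining is studied by Regol et al. (2025), and by Katz (2026), who compares the deployed model with a shadow model as we do. Nguyen (2026) shows that fixed checkpoints match adaptive ones in a Bayesian problem with lifetime adjustment costs.

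The closest combinatorial result is due to Malliaris & Moran (2022). With noiseless binary labels, Littlestone classes are exactly those that can be learned eventually with boundedly many mind changes. Our rule borrows the rank-reduction principle of Littlestone (1988). Trees of separated sets also occur in Talagrand (1987) and Kleinberg et al. (2019). To our knowledge, the branching condition above and the resulting characterization are new.

## 2 Problem Formulation

Predictors lie in a separable metric space with metric $\rho$. A *model* is a subset $\Theta$ of diameter $\Delta\in(0,1]$, with a distribution $P_\theta$ of density $p_\theta$ for each $\theta\in\Theta$. The data $Z_1,Z_2,\dots$ are i.i.d. from $P_\theta$ for an unknown $\theta\in\Theta$.

> **Protocol 1** Prediction with costly updates
>
> Deploy an initial predictor $f_0$.
> For $t=1,\dots,T$: incur the unobserved loss $\rho(f_{t-1},\theta)^2$, observe $Z_t$, and, if $t<T$, deploy $f_t$.

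An *update rule* chooses $f_t$ from $Z_1,\dots,Z_t$ and private randomness. It need not stay in $\Theta$. Let $U$ count the times with $f_t\ne f_{t-1}$, and let $\mathrm{Loss}=\sum_{t<T}\rho(f_t,\theta)^2$. Taking infima over rules, define

$$\mathrm{Cost}_{\lambda,T}=\inf\sup_{\theta}\mathbb E_\theta[\mathrm{Loss}+\lambda U],\qquad \mathrm{Risk}_{S,T}=\inf_{U\le S}\sup_\theta\mathbb E_\theta[\mathrm{Loss}].$$

The *full-retraining risk* is $R_T=\mathrm{Cost}_{0,T}$.

**Regular models.** A model is *regular* if, for some $\kappa\ge1$ and all $\theta,\theta'\in\Theta$,

$$\int\sqrt{p_\theta p_{\theta'}}\le e^{-\rho(\theta,\theta')^2/\kappa},\qquad \int\frac{p_\theta^2}{p_{\theta'}}\le e^{\kappa\rho(\theta,\theta')^2}.\tag{1}$$

All models below are regular. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $\kappa$. Direct calculation gives (1) in the following cases.

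- Any subset of the Gaussian sequence model with diameter at most one ($\kappa=8$).
- Regression with standard Gaussian noise, any class of functions bounded by $1/2$, and a fixed input law $\mu$. Here $\rho$ is the $L^2(\mu)$ distance and $\kappa=16$.
- Any class of binary classifiers, with a fixed input law $\mu$ and labels flipped at a known rate in $(0,1/2)$. Here $\rho(h,h')^2=\mu(h\ne h')$, and $\kappa$ depends only on the rate.

In the last two cases $\rho^2$ is proportional to the excess prediction risk.

**Learning curve.** The *minimax learning curve* is $L(n)=\inf_f\sup_\theta\mathbb E_\theta\rho(f,\theta)^2$, over randomized estimators using $n\ge0$ samples. It is non-increasing. The best fixed schedule for this curve has value

$$F_{S,T}=\min_{0=\tau_0\le\tau_1\le\dots\le\tau_{S+1}=T}\ \sum_{s=0}^{S}(\tau_{s+1}-\tau_s)L(\tau_s).$$

Running near-minimax estimators at these times shows that $\mathrm{Risk}_{S,T}\le F_{S,T}$.

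*Remark 2.1.* Computation between updates is free. Our lower bounds therefore cover the risk-driven rules of Sima et al., which see only the losses of the current predictor. Our general upper bound monitors a pilot estimate and is not risk-driven. Condition (1) excludes noiseless labels.

## 3 Main Results

We first treat convex models, where fixed schedules suffice, and then give the general characterization.

### 3.1 Fixed-Design Schedules

Call a model *convex* if $\Theta$ is a convex subset of a normed space and $\rho$ is the norm distance. The following theorem is proved in Appendix B.

**Theorem 3.1.** *Let the model be regular and convex.*

*(i) For every $\lambda\ge0$, $\ \mathrm{Cost}_{\lambda,T}\asymp\min_S\{F_{S,T}+\lambda S\}$.*

*(ii) For every $S\ge0$, $\ (S+1)^{-7}F_{S,T}\lesssim\mathrm{Risk}_{S,T}\le F_{S,T}$.*

*(iii) If $c_1(n+1)^{-\alpha}\le L(n)\le c_2(n+1)^{-\alpha}$ for all $n$, with $0<\alpha<1$, then*

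$$\mathrm{Risk}_{S,T}\asymp T^{(1-\alpha)/(1-\alpha^{S+1})},$$

*with constants depending only on $\kappa,\alpha,c_1,c_2$.*

*Sketch of Proof.* Each value of the learning curve is witnessed by a local packing. We take a convex combination of independent random points from several such packings, with geometric weights. Each component stays hidden until its own time, even if the others are revealed. The learner must then update in each of a sequence of disjoint windows or pay for the omission. ∎

### 3.2 Data-Dependent Update Schedules

Without convexity, packings that are hard at different times need not fit inside one another. The next definition measures how far they do.

**Definition 3.2 (Packing trees).** Fix $\lambda>0$ and $T$. For $0\le t\le T$, a *$(0,t)$-tree* is a single point of $\Theta$. For $k\ge1$ and $t\ge0$, a *$(k,t)$-tree* is a set $F=F_1\cup\dots\cup F_N$ with $2\le N<\infty$ such that, for some scale $\varepsilon>0$:

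(a) the parts are at mutual distance at least $\varepsilon$, and $\operatorname{diam}F\le10\varepsilon$;

(b) each part is a $(k-1,\lambda/\varepsilon^2)$-tree;

(c) $t\varepsilon^2\le\min\{\log N,\,10^{-4}\lambda\}$.

The *depth* $D_{\lambda,T}$ is the largest $k$ for which a $(k,0)$-tree exists.

Condition (c) says that the correct part stays hidden for about $t$ rounds. A wrong guess costs about $\varepsilon^2$ per round, so it is worth correcting by time $\lambda/\varepsilon^2$. By (b), the next choice is still hidden at that time.

Along a branch, scales shrink by a factor of at least $100$ and lie in $[\sqrt{\lambda/T},\Delta]$, so the depth is finite. It is at least one if $\lambda<T\Delta^2$. We will use two immediate facts:

$$\text{a $(k,t)$-tree is a $(k,t')$-tree for all $t'\le t$, and has diameter at most }\tfrac1{10}\sqrt{\lambda/t}.\tag{2}$$

Let $M(\varepsilon)$ be the largest size of a subset of $\Theta$ with mutual distances at least $\varepsilon$. Put $\mathrm{Ent}_T=\inf_{\varepsilon>0}\{\log M(\varepsilon)+T\varepsilon^2\}$. The next two theorems are proved in Appendix C.

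**Theorem 3.3 (Main theorem).** *For every regular model, every $T\ge1$ and every $0<\lambda<T\Delta^2$,*

$$\mathrm{Cost}_{\lambda,T}\;\asymp\;R_T+\lambda D_{\lambda,T}\;\asymp\;\mathrm{Ent}_T+\lambda D_{\lambda,T}.$$

*For $\lambda\ge T\Delta^2$, $\ \mathrm{Cost}_{\lambda,T}\asymp T\Delta^2$.*

**Theorem 3.4.** *Let $\Lambda_{S,T}=\sup\{\lambda>0:D_{\lambda,T}>S\}$, with $\sup\emptyset=0$. For every regular model and all $S\ge0$, $T\ge1$,*

$$\mathrm{Ent}_T+16^{-S}\Lambda_{S,T}\;\lesssim\;\mathrm{Risk}_{S,T}\;\lesssim\;(S+1)\log(2T)\,(\mathrm{Ent}_T+\Lambda_{S,T}).$$

Algorithm 1 attains both upper bounds. It has an integer parameter $q\ge4$ and checkpoints $n_0=0$ and $n_j=9^{j-1}$ for $j\ge1$. Let $J$ be the last index with $n_J<T$. For $j\ge1$, a *pilot* estimate $g_j\in\Theta$ is computed from the first $n_{j-1}$ samples. Set

$$t_j=\frac{n_j}{4\kappa q},\qquad r_j=\frac1{200}\sqrt{\lambda/t_j},\qquad B_j=\{x\in\Theta:\rho(x,g_j)\le2r_j\},$$

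with $r_0=\infty$ and $B_0=\Theta$. The *rank* $k_j$ is the largest $k$ such that some $(k,t_j)$-tree meets $B_j$.

> **Algorithm 1** Tree-guided retraining
>
> At each time $n_j$, $j=0,\dots,J$:
>
> 1. If $j\ge1$ and the deployed $f$ satisfies $\rho(f,g_j)\le5000\kappa r_j$, keep it and skip steps 2 and 3.
> 2. Start from $\mathcal N_j=\emptyset$. For $i=J,J-1,\dots,j$: while some $x\in B_j$ lies in a $(k_j,t_i)$-tree and is farther than $1600r_i$ from every point of $\mathcal N_j$, add $x$ to $\mathcal N_j$.
> 3. Deploy a maximum likelihood point of $\mathcal N_j$ for the samples $Z_{n_{j-1}+1},\dots,Z_{n_j}$. For $j=0$, deploy the only point of $\mathcal N_0$.

*Sketch of Proof.* For the lower bound, let $\theta$ be a random leaf of a deepest tree. With constant probability, each level costs an update or a loss of order $\lambda$.

For the upper bound, step 2 covers the points of top rank, and it covers a point more finely the longer that point retains the rank. The cover has small local entropy at every scale, since otherwise its points would assemble into a deeper tree. Maximum likelihood therefore finds a nearly closest point of the cover, even at distances far below the statistical resolution of $\Theta$. With probability at least $1/2$, the deployed predictor lasts until the rank drops or a pilot fails. Pilot failures are charged to $R_T$. ∎

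*Remark 3.5.* The right-hand side of Theorem 3.3 involves only the metric. Two isometric regular models thus have the same retraining cost up to constants, whatever their observations are.

#### 3.2.1 Shifting Distributions

Now let the $Z_t\sim P_{\theta_t}$ be independent, with loss $\rho(f_{t-1},\theta_t)^2$ in round $t$. The sequence $\theta_1,\dots,\theta_T\in\Theta$ is fixed in advance and changes at most $K<T$ times. The learner knows $K$ but not the locations. Write $\mathrm{Cost}^K_{\lambda,T}$ for the minimax cost and $R^K_T=\mathrm{Cost}^K_{0,T}$.

**Theorem 3.6.** *Let $n=\lfloor T/(K+1)\rfloor$. For every regular model and $0<\lambda<n\Delta^2$,*

$$\mathrm{Cost}^K_{\lambda,T}\asymp R^K_T+\lambda(K+1)D_{\lambda,n}.$$

*Sketch of Proof.* Run Algorithm 1 with horizon $n$. Restart it when it finishes, or when its cost measured against a fully retrained shadow model grows too large. Appendix D bounds the expected number of restarts. ∎

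#### 3.2.2 The Learning Curve Is Not Enough

The following example, proved in Appendix E, shows that Theorem 3.1 can fail without convexity.

**Proposition 3.7.** *For each $\alpha\in(0,1)$ there is a regular Gaussian sequence model with $L(n)\asymp(n+1)^{-\alpha}$ and $D_{\lambda,T}\le1$ for all $\lambda,T$. In this model, with constants depending on $\alpha$,*

$$R_T\asymp T^{1-\alpha},\qquad\mathrm{Risk}_{1,T}\lesssim T^{1-\alpha}\log(2T),\qquad F_{1,T}\asymp T^{1/(1+\alpha)}.$$

By Theorem 3.1, every convex regular model with a learning curve of this order has $\mathrm{Risk}_{1,T}\asymp T^{1/(1+\alpha)}$, which is polynomially larger.

## 4 Conclusion and Discussion

In regular models, the minimax cost of retraining splits into an entropy term and a depth term. The learning curve records how large the packings at each scale are, while the depth also records whether they can be nested. Convexity allows them to be combined, which explains why the curve suffices there.

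Our hard-budget bounds leave a logarithm and factors depending on $S$ in general, and a polynomial in $S$ for convex models. We make no claim that Algorithm 1 is computationally efficient. Misspecified models, noiseless labels and unknown input distributions are not covered.

## A Auxiliary Lemmas

The tools in this appendix are standard; we prove them in the forms needed. A set is *$\delta$-separated* if its mutual distances are at least $\delta$. For real $s\in[0,T)$ write $f(s)=f_{\lfloor s\rfloor}$, so that $\mathrm{Loss}=\int_0^T\rho(f(s),\theta)^2ds$.

Let the event $E$ depend on $n$ samples and private randomness. By (1) and Cauchy–Schwarz, with $\rho=\rho(\theta,\theta')$,

$$P_\theta(E)\le e^{\kappa n\rho^2/2}P_{\theta'}(E)^{1/2},\qquad|P_\theta(E)-P_{\theta'}(E)|\le(e^{\kappa n\rho^2}-1)^{1/2}.\tag{3}$$

**Lemma A.1.** *Let the finite sets $F_1,\dots,F_N\subset\Theta$ be at mutual distance at least $\varepsilon$, with union of diameter at most $d$. Draw $I$ uniformly, and then $\theta$ from any distribution on $F_I$. Every estimator $f$ using $n$ samples satisfies*

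$$\Pr\big(\operatorname{dist}(f,F_I)<\varepsilon/2\big)\le N^{-1/2}e^{\kappa nd^2/2}.$$

*Proof.* The events $E_i=\{\operatorname{dist}(f,F_i)<\varepsilon/2\}$ are disjoint. Fix $\theta'$ in the union. By (3), the probability is at most $e^{\kappa nd^2/2}N^{-1}\sum_iP_{\theta'}(E_i)^{1/2}$. The sum is at most $\sqrt N$. ∎

Call a nonempty $\mathcal N\subset\Theta$ *$t$-thin* if, for every $\delta>0$, every finite $\delta$-separated $G\subset\mathcal N$ of diameter at most $4\delta$ has $\log|G|\le t\delta^2/4$.

**Lemma A.2.** *A $t$-thin set $\mathcal N$ has at most $e^t$ points. Let $t>0$, $q\ge2$ and $m\ge2\kappa qt$, and let $f$ maximize the likelihood of $m$ samples over $\mathcal N$. For all $\theta\in\Theta$, $y\in\mathcal N$ and $r\ge2\kappa\rho(\theta,y)$,*

$$P_\theta(\rho(f,y)>r)\le\sqrt3\,2^{-q/2}e^{-mr^2/(8\kappa)}.$$

*Proof.* Two points of $\mathcal N$ at distance $\delta$ satisfy $\log2\le t\delta^2/4$. So $\mathcal N$ is a single point if $t=0$, and its distances are bounded away from zero otherwise.

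A maximal $r/2$-separated subset covers the part of $\mathcal N$ in a ball of radius $r$ by at most $e^{tr^2/16}$ balls of radius $r/2$. Iterate until each ball holds one point. Summing the exponents, every ball of radius $r$ holds at most $e^{tr^2}$ points. Taking $r=1$ gives the first claim.

List $\mathcal N$ as $x_1=y,x_2,\dots$ by increasing distance $d_i$ from $y$, so that $i\le e^{td_i^2}$. If $d_i>r$, then Markov's inequality for the square root of the likelihood ratio gives

$$P_y(f=x_i)\le e^{-md_i^2/\kappa}\le e^{-mr^2/(2\kappa)}\,i^{-q}.$$

Sum using $\sum_{i\ge2}i^{-q}\le3\cdot2^{-q}$. Then apply (3), noting that $\kappa m\rho(\theta,y)^2/2\le mr^2/(8\kappa)$. ∎

**Lemma A.3.**

*(a) $\Delta^2/4\le L(0)\le\Delta^2$, and $(n+1)L(n)\le R_T$ for $n<T$.*

*(b) $\mathrm{Cost}_{\lambda,T}\ge\frac12\min\{\lambda,T\Delta^2/16\}$.*

*(c) Some rule $(\varphi_t)$ with values in a countable subset of $\Theta$ has worst-case expected loss at most $24R_T$.*

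*(d) $R_T\asymp\mathrm{Ent}_T$.*

*Proof.* (a) The first claim follows from the triangle inequality. For the second, output a uniformly random one of $f_0,\dots,f_n$.

(b) Take two parameters at distance at least $\Delta/2$. For one of them, $\rho(f_0,\theta)\ge\Delta/4$ with probability at least $1/2$. The rule then either updates or keeps $f_0$ throughout.

(c) Take a rule with expected loss at most $2R_T$. Replace each output $f$ by the first point of a countable dense subset of $\Theta$ within $\operatorname{dist}(f,\Theta)+\Delta/\sqrt T$ of $f$. Its error is at most $2\rho(f,\theta)+\Delta/\sqrt T$. The new expected loss is at most $16R_T+2\Delta^2\le24R_T$.

(d) Let $h^2=\int(\sqrt p-\sqrt{p'})^2$. By (1), $\rho^2/\kappa\le h^2\le\mathrm{KL}\le\kappa\rho^2$ on the model.

For the upper bound we follow Yang & Barron (1999). Let $M(\varepsilon)<\infty$, and let $Q_t$ be the predictive law of the uniform mixture over a maximal $\varepsilon$-separated set. The chain rule gives $\sum_{t<T}\mathbb E\,\mathrm{KL}(P_\theta\|Q_t)\le\log M(\varepsilon)+\kappa T\varepsilon^2$. The point $f_t$ of that set closest to $Q_t$ in $h$ satisfies $h(P_{f_t},P_\theta)\le2h(Q_t,P_\theta)+\sqrt\kappa\,\varepsilon$. Hence $R_T\lesssim\mathrm{Ent}_T$.

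For the lower bound we may assume $R_T\le\mathrm{Ent}_T/384$. Put $\varepsilon^2=\mathrm{Ent}_T/(2T)$. There is a finite $\varepsilon$-separated set of log-size at least $\mathrm{Ent}_T/2$; draw $\theta$ uniformly from it. By Markov's inequality, $\varphi_t$ at a uniformly random time is at distance less than $\varepsilon/2$ from $\theta$ with probability at least $1/2$. Fano's inequality and the chain rule give

$$\tfrac14\mathrm{Ent}_T-\log2\le I(\theta;Z_1,\dots,Z_T)\le\sum_{t<T}\mathbb E\,\mathrm{KL}(P_\theta\|P_{\varphi_t})\le24\kappa R_T.$$

Also $\mathrm{Ent}_T\le T\Delta^2$, so $\mathrm{Ent}_T\lesssim R_T+\min\{1,T\Delta^2\}$. Finally, Lemma A.1 with two points gives $L(n)\gtrsim\Delta^2$ for $n\le c/\Delta^2$. By (a), $R_T\gtrsim\min\{1,T\Delta^2\}$. ∎

## B Proof of Theorem 3.1

**Lemma B.1.** *Let the model be convex, $n\ge0$, and $\delta=\sqrt{L(n)}/(40\kappa)$. There is a finite $\delta$-separated $G\subset\Theta$ of diameter at most $4\delta$ with $|G|\ge2$ and $\log|G|\ge c(n+1)L(n)$.*

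*Proof.* If $(n+1)L(n)\le64\kappa$, take two points at distance $\delta$ on a segment in $\Theta$.

Otherwise $n\ge1$ and $nL(n)>32\kappa$. Let $\mathcal N$ be a maximal $4\delta$-separated set. If it were $n/(4\kappa)$-thin, integrating Lemma A.2 with $q=2$ would give an estimator of risk at most

$$(2+8\kappa^2)(4\delta)^2+16\kappa/n\le L(n)/10+L(n)/2,$$

which is impossible. So some $\delta'$-separated $G\subset\mathcal N$ of diameter at most $4\delta'$ has $\log|G|>n\delta'^2/(16\kappa)$. It has at least two points, which forces $\delta'\ge\delta$. Shrink $G$ toward one of its points by the factor $\delta/\delta'$. ∎

Write $\ell(u)=L(u-1)$ for integers $u\ge1$.

**Lemma B.2.** *There is $a=a(\kappa)\in(0,1/16]$ with the following property. Let the model be convex, let $u_1,\dots,u_m\ge1$ be integers, and let $b_1,\dots,b_m\in(0,1/2]$. Put $s_j=a4^ju_j$ and $e_j=c\,b_j^6\,4^{-j}\ell(u_j)$. There is a prior under which every rule satisfies*

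$$\Pr\big(\rho(f(s),\theta)^2<e_j\big)\le b_j\quad\text{for all $j$ and all $s\in[0,T)$ with $s\le s_j$.}$$

*Proof.* Take $G_j,\delta_j$ from Lemma B.1 with $n=u_j-1$, and let $N_j=\lceil b_j^{-3}\rceil$. If $|G_j|<N_j$, replace $G_j$ by $N_j$ equally spaced points on the segment joining two of its points. In either case $G_j$ is $\delta_j/N_j$-separated with diameter at most $4\delta_j$. Moreover $|G_j|\ge N_j$ and $\log|G_j|\ge cu_j\ell(u_j)$.

Fix $\theta_0\in\Theta$, draw independent uniform $z_j\in G_j$, and set $\theta=2^{-m}\theta_0+\sum_j2^{-j}z_j\in\Theta$. Condition on every component except $z_j$ and apply Lemma A.1. With at most $s_j$ samples, its exponent is at most $8\kappa au_j\delta_j^2$, which is at most $\frac16\log|G_j|$ for small $a$. So the error is below $2^{-j}\delta_j/(2N_j)$ with probability at most $|G_j|^{-1/3}\le b_j$. ∎

**Part (i).** The upper bound is immediate. For the lower bound, let $u_0$ be the least power of $16$ exceeding $T$. Recursively, let $u_j$ be the largest $u\in\{1,16,16^2,\dots\}$ with $u<u_{j-1}$ and $u_{j-1}\ell(u)\ge\lambda$. Stop at $u_m$, when no further choice exists.

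If $m=0$, then $F_{0,T}=TL(0)<\lambda$, and Lemma A.3(a,b) finishes the proof.

Otherwise, retrain at those times $u_j-1$ and $16u_j-1$, $1\le j\le m$, that lie in $(0,T)$. The interval $[u_j-1,16u_j-1)$ costs at most $16u_j\ell(u_j)$. By maximality of $u_j$, the interval $[16u_j-1,u_{j-1}-1)$ costs at most $\lambda$. So does $[0,u_m-1)$, because the recursion stopped. Hence

$$\min_S\{F_{S,T}+\lambda S\}\le16\sum_{j=1}^m\big(\lambda+u_j\ell(u_j)\big).$$

Use Lemma B.2 with $b_j=1/2$, and put $s_0=au_0\le T$. Then $s_j\le s_{j-1}/4$. The disjoint intervals $[s_j/2,s_j)$ carry expected loss $\gtrsim s_je_j\gtrsim u_j\ell(u_j)$ each.

The intervals $[s_j,s_{j-1})$ are also disjoint. With probability at least $1/2$, the $j$th starts with squared error at least $e_j$. It then contains an update in its interior or has loss $\gtrsim s_{j-1}e_j\gtrsim\lambda$. Averaging the two resulting lower bounds proves (i).

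**Parts (ii) and (iii).** Let $b_1,\dots,b_{S+1}>0$ have sum at most $1/2$. We claim that if positive integers $u_0=T,u_1,\dots,u_{S+1}$ satisfy

$$b_j^6\,u_{j-1}\,\ell(u_j)\ge\lambda\tag{4}$$

for every $j$, then $\mathrm{Risk}_{S,T}\gtrsim\lambda$.

To see this, use Lemma B.2 and put $s_0=aT$, so that $s_{j-1}e_j\gtrsim\lambda$. Suppose first that $s_j\le s_{j-1}/2$ for all $j$. With probability at least $1/2$, each of the $S+1$ windows $[s_j,s_{j-1})$ starts with squared error at least $e_j$. The predictor is constant on one of them, which costs at least $s_{j-1}e_j/2$. Otherwise, take the first $j$ with $s_j>s_{j-1}/2$. Then $s_{j-1}\le T$, and $[0,s_{j-1}/2)$ carries expected loss at least $s_{j-1}e_j/4$. This proves the claim.

Now set $\lambda=C\,\mathrm{Risk}_{S,T}$, with $C>1$ so large that the conclusion of the claim fails. Starting from $u_0=T$, let $u_j$ be the largest integer in $[1,u_{j-1}]$ satisfying (4), or zero if there is none. By the claim, $u_m=0$ for some $m\le S+1$. Since $u\ell(u)\le R_T<\lambda$ for $u\le T$, we have $u_j<u_{j-1}$. Thus $u_j+1$ violates (4), that is,

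$$u_{j-1}L(u_j)<\lambda b_j^{-6}\qquad(1\le j\le m).\tag{5}$$

With $b_j=1/(2S+2)$, summing (5) gives $F_{S,T}\lesssim(S+1)^7\,\mathrm{Risk}_{S,T}$, which is (ii).

For (iii), take $b_j=2^{-j-1}$. Then (5) gives $u_{j-1}+1\le X\,64^j(u_j+1)^\alpha$, where $X=128\lambda/c_1\ge1$. Iterating from $u_m=0$,

$$T\le X^{1+\alpha+\dots+\alpha^S}\,64^{1/(1-\alpha)^2}.$$

This is the lower bound. The upper bound is Theorem 3.3(i) of Sima et al. (2026): if $L(0)\le1$ and $L(n)\le c_2n^{-\alpha}$ for $n\ge1$, their schedule gives $F_{S,T}=O_{\alpha,c_2}(T^{(1-\alpha)/(1-\alpha^{S+1})})$. ∎

## C Proofs of Theorems 3.3 and 3.4

By Lemma A.3(d), we may work with $R_T$ in place of $\mathrm{Ent}_T$. The case $\lambda\ge T\Delta^2$ of Theorem 3.3 follows from Lemma A.3(b) and from never updating.

### C.1 Lower bounds

Both minimax values are at least $R_T$, so it remains to obtain the tree terms.

Take a $(D,0)$-tree $F^0$. For $i=1,\dots,D$, the set $F^{i-1}$ splits into $N_i$ parts at scale $\varepsilon_i$; choose $F^i$ uniformly among them. Let $F^D=\{\theta\}$. Put $u_0=0$ and $u_i=\lambda/\varepsilon_i^2$. Definition 3.2 gives

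$$u_{i-1}\varepsilon_i^2\le\log N_i,\qquad u_{i-1}\le10^{-4}u_i,\qquad u_D\le T.$$

Fix $\eta\in(0,1/5]$ and let $a=\eta/(100\kappa)$. Define the event

$$M_i=\{\operatorname{dist}(f(au_{i-1}),F^i)\ge\varepsilon_i/2\}.$$

If $M_i$ occurs and the predictor is constant on $[au_{i-1},au_i)$, this window has loss at least $a\lambda/5$. The windows are disjoint, so

$$\mathrm{Loss}\ge\frac{a\lambda}5\Big(\sum_{i=1}^D\mathbf 1_{M_i}-U\Big).\tag{6}$$

Condition on the path up to $F^{i-1}$. The predictor $f(au_{i-1})$ then uses a fixed number $n$ of samples, and $\kappa n(10\varepsilon_i)^2\le\eta\log N_i$. Lemma A.1 gives

$$\Pr(M_i^c\mid F^0,\dots,F^{i-1})\le N_i^{-2/5}<4/5.\tag{7}$$

**Priced updates.** Take $D=D_{\lambda,T}$ and $\eta=1/5$. By (6) and (7), $\mathbb E[\mathrm{Loss}+\lambda U]\ge a\lambda D/25$.

**Hard budget.** Suppose $D_{\lambda,T}>S$, and pass to a subtree of depth $D=S+1$. Put $\delta=2^{-S-3}$ and $\eta=\delta^3/24$. Let $E_i=M_1\cap\dots\cap M_i$, with $E_0$ the sure event. We show that

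$$\Pr(E_i)\ge\tfrac12\Pr(E_{i-1})-\delta.\tag{8}$$

Condition as above. If $N_i\ge\delta^{-3}$, then (7) gives (8).

Otherwise, let $Q$ be the law of the $n$ samples under one fixed point of $F^{i-1}$. By (3), the law under any other point of $F^{i-1}$ is within total variation $(N_i^\eta-1)^{1/2}\le\delta/2$ of $Q$. Given the conditioning, $E_{i-1}$ depends only on these samples and private randomness. The events that $f(au_{i-1})$ is at distance less than $\varepsilon_i/2$ from the different parts are disjoint. Therefore

$$\Pr(E_{i-1}\cap M_i^c)\le\frac{Q(E_{i-1})}{N_i}+\frac\delta2\le\frac12\Pr(E_{i-1})+\delta.$$

Averaging over the path proves (8).

Iterating (8) gives $\Pr(E_{S+1})\ge2^{-S-1}-2\delta=2^{-S-2}$. Since $U\le S$, on this event (6) gives $\mathrm{Loss}\ge a\lambda/5$. Hence $\mathrm{Risk}_{S,T}\gtrsim16^{-S}\lambda$, and we take the supremum over $\lambda$.

### C.2 Analysis of Algorithm 1

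The pilots below take countably many values. Fixing the choices in step 2 for each value makes the rule measurable. Call an execution of steps 2 and 3 a *selection*. Let $W$ be the number of selections, so that $U\le W-1$.

**Lemma C.1.** *Step 2 terminates, and $\mathcal N_j$ is $t_j$-thin. In particular, $\mathcal N_0$ is a single point.*

*Proof.* Consider $\mathcal N_j$ at any stage of its construction. Let $G\subset\mathcal N_j$ be $\delta$-separated, with $|G|\ge2$ and diameter at most $4\delta$. Put $\varepsilon=\delta/2$.

Let $i(x)$ be the pass in which $x$ was added. Later passes use larger radii, so distinct $x,y\in G$ satisfy $1600r_{i(x)}<\rho(x,y)\le8\varepsilon$. Hence $t_{i(x)}>\lambda/\varepsilon^2$. By (2), each $x\in G$ lies in a $(k_j,\lambda/\varepsilon^2)$-tree $F_x$ of diameter at most $\varepsilon/10$.

The sets $F_x$ are at mutual distance at least $2\varepsilon-\varepsilon/5\ge\varepsilon$. Their union has diameter at most $8\varepsilon+\varepsilon/5\le10\varepsilon$. Also $t_j\varepsilon^2\le10^{-4}\lambda$: this is trivial for $j=0$, and follows from $\delta\le\operatorname{diam}B_j\le4r_j$ otherwise.

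If $\log|G|\ge t_j\varepsilon^2$, the union would thus be a $(k_j+1,t_j)$-tree meeting $B_j$. This contradicts the definition of $k_j$, so $\log|G|<t_j\delta^2/4$.

Lemma A.2 now bounds the size of $\mathcal N_j$ at every stage, so the construction stops. The pass $i=j$ ensures that the result is nonempty. ∎

Call checkpoint $j$ *good* if $j=0$ or $\rho(g_j,\theta)\le r_j$, and *bad* otherwise. If $j$ is good and $i>j$, then $3r_i\le r_j$, so

$$\{x\in\Theta:\rho(x,\theta)\le3r_i\}\subset B_j.\tag{9}$$

If $i$ is also good, the set on the left contains $B_i$. By (2), ranks are therefore non-increasing along good checkpoints, starting from $k_0=D_{\lambda,T}$.

**Lemma C.2.** *Suppose a selection is made at a good checkpoint $j$. There is an event, called success, on which the next selection, if made at a good checkpoint, has rank less than $k_j$. Success is certain for $j=0$. For $j\ge1$ it has probability at least $1-\sqrt3\,2^{-q/2}$, given the first $n_{j-1}$ samples and the private randomness.*

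*Proof.* Let $i^*$ be the largest $i\in(j,J]$ such that some $(k_j,t_i)$-tree has a point within $3r_i$ of $\theta$. Put $i^*=j$ if there is none. Every good $i>i^*$ has $k_i\le k_j$, and equality would contradict the definition of $i^*$. It thus suffices to prevent the next selection from occurring at a good $i\le i^*$. If $i^*=j$, declare success.

Otherwise, let $x$ be a point witnessing $i^*$. By (9), $x\in B_j$. After pass $i^*$, some $y\in\mathcal N_j$ is within $1600r_{i^*}$ of $x$, so $\rho(\theta,y)\le1603r_{i^*}$. Define success as the event that the deployed $f$ satisfies $\rho(f,y)\le2\kappa\rho(\theta,y)$.

For $j=0$ we have $f=y$. For $j\ge1$, the conditioning determines $\mathcal N_j$ and $y$, and whether $j$ is a good selection. Step 3 uses at least $n_j/2=2\kappa qt_j$ fresh samples, so Lemmas C.1 and A.2 give the stated probability.

On success, $\rho(f,\theta)\le4809\kappa r_{i^*}$. At a good $i\in(j,i^*]$ we then have $\rho(f,g_i)\le5000\kappa r_i$, and step 1 keeps $f$. ∎

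**The loss.** Put $\xi_j=n_j\rho(g_j,\theta)^2$ for $j\ge1$, and note that $n_jr_j^2=10^{-4}\kappa q\lambda$. Consider the predictor $f$ deployed by one selection. Let $j$ be the last checkpoint at which it is deployed or kept.

If $j=0$, it serves for one round and loses at most $\Delta^2\le4R_T$. Otherwise $\rho(f,g_j)\le5000\kappa r_j$, and it serves for at most $9n_j$ rounds. Its loss is then at most

$$Cq\lambda+18\,\xi_j.\tag{10}$$

Different selections have different last checkpoints.

### C.3 Upper bounds

**Priced updates.** Take $q=4$ and the rule $\varphi$ of Lemma A.3(c). Let $g_1=\varphi_0$. For $j\ge2$, let $g_j=\varphi_s$ with $s$ uniform on the integers in $(n_{j-2},n_{j-1}]$. These ranges are disjoint and have size at least $n_j/11$, so $\mathbb E\sum_j\xi_j\lesssim R_T$. A bad checkpoint has $\xi_j\gtrsim\lambda$. The number $b$ of bad checkpoints therefore satisfies $\lambda\,\mathbb Eb\lesssim R_T$.

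Between two consecutive successful good selections, either the rank drops or a bad checkpoint occurs. So there are at most $D_{\lambda,T}+1+b$ successes. Each good selection succeeds with conditional probability at least $1/2$, which gives

$$\mathbb EW\le2(D_{\lambda,T}+1)+3\,\mathbb Eb.$$

Summing (10) yields $\mathbb E[\mathrm{Loss}+\lambda U]\lesssim R_T+\lambda(D_{\lambda,T}+1)$. Since $D_{\lambda,T}\ge1$ for $\lambda<T\Delta^2$, Theorem 3.3 follows. ∎

**Hard budget.** Take $q=\lceil4\log_2(2T)\rceil$ and $\lambda=\Lambda_{S,T}+C_0R_T$ for a large constant $C_0$. Then $D_{\lambda,T}\le S$. Run Algorithm 1, and freeze the predictor after $S$ updates.

We form the pilots by the majority device of Nemirovsky & Yudin (1983). From the first $n_{j-1}$ samples, form $q$ disjoint blocks of size $m=\lfloor n_{j-1}/q\rfloor$, so that $m+1\ge n_j/(9q)$. On each block, run an independent copy of $\varphi$ and output a uniformly random one of $\varphi_0,\dots,\varphi_m$. By Markov's inequality, each output is within $d_j=\sqrt{CqR_T/n_j}$ of $\theta$ with probability at least $15/16$.

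Except with probability $2^q16^{-q/2}=2^{-q}$, a strict majority of the outputs are that close. Let $g_j$ be an output with a strict majority within $2d_j$ of it, or any output if there is none. Outside the exceptional event, $\rho(g_j,\theta)\le3d_j\le r_j$ when $C_0$ is large.

Since $J\le T$, a union bound shows that, with probability at least $1-1/T$, every checkpoint is good and every selection succeeds. The ranks of successive selections then decrease strictly from $k_0\le S$. Hence $W\le S+1$, and freezing has no effect. Good checkpoints have $\xi_j\lesssim q\lambda$, so (10) bounds the loss by $C(S+1)q\lambda$.

All deployed predictors lie in $\Theta$, so the complementary event contributes at most $\Delta^2\le4R_T$ to the expected loss. This proves Theorem 3.4. ∎

## D Proof of Theorem 3.6

**Lower bound.** Take $K+1$ consecutive segments of length $n$, and choose their parameters in order. Once the earlier parameters are fixed, the earlier data act as private randomness. The next parameter can therefore be chosen to force expected cost at least $\frac12\mathrm{Cost}_{\lambda,n}$ inside its segment. Later choices do not affect this cost, so

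$$\mathrm{Cost}^K_{\lambda,T}\ge\tfrac12(K+1)\,\mathrm{Cost}_{\lambda,n}.$$

Together with $\mathrm{Cost}^K_{\lambda,T}\ge R_T^K$ and Theorem 3.3, this gives the lower bound. The case $\lambda=0$ gives $(K+1)R_n\le2R_T^K$.

**Upper bound.** As in Lemma A.3(c), take a $\Theta$-valued rule $\varphi$ for the shifting problem whose total loss $X$ satisfies $\mathbb EX\le24R_T^K$. Let $V=C(R_n+\lambda D_{\lambda,n})$ bound the expected cost of Algorithm 1 at horizon $n$. Take $C$ large enough that $V\ge\lambda+\Delta^2$.

Proceed in blocks, starting a fresh copy of Algorithm 1 in each. The *observed cost* of a block is the sum of $\rho(f_{t-1},\varphi_{t-1})^2$ over its rounds, plus $\lambda$ for each update inside it. End the block after $n$ rounds, or after the first round in which its observed cost exceeds $6V$.

Each block has observed cost at most $7V$, and each restart costs at most $\lambda$. If there are $H$ blocks, the true cost is therefore at most $15VH+2X$.

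For the analysis, run each block's copy for a full $n$ rounds. Feed it the real samples until the first change or the end of the stream, and then fresh samples from the block's initial distribution. Call the block *typical* if this i.i.d. run costs at most $2V$. Given the past at its start, a block is typical with probability at least $1/2$. So $\mathbb EH$ is at most twice the expected number of typical blocks.

Suppose a typical block contains no change and ends by exceeding $6V$. If $x$ is the loss of $\varphi$ on it, then $6V<4V+2x$, so $x>V$. Every other typical block contains a change, has length $n$, or is the last block. Hence

$$\mathbb EH\le2\big(K+T/n+1+\mathbb EX/V\big).$$

Since $T/n\le2(K+1)$, the expected cost is $\lesssim(K+1)V+R_T^K\lesssim R_T^K+\lambda(K+1)D_{\lambda,n}$. ∎

## E Proof of Proposition 3.7

Constants here depend on $\alpha$. Put $p=2/\alpha-2$, and let $(\mathbf e_i)$ be the standard basis of $\ell^2$. Define

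$$\Theta=\{0\}\cup\{a_i\mathbf e_i:i\ge1\},\qquad a_i=\tfrac12(\log(i+2))^{-1/p}.$$

Its diameter is less than one. By orthogonality, distinct points satisfy $\rho(x,y)\ge\max\{\|x\|,\|y\|\}$.

**Depth.** Suppose a tree of depth two exists, with top scale $\varepsilon$. Each of its parts has at least two points and, by (2), diameter at most $\varepsilon/10$. So every point of the tree has norm at most $\varepsilon/10$. This contradicts the separation of the parts. Hence $D_{\lambda,T}\le1$ and $\Lambda_{1,T}=0$.

**Learning curve.** Let $\delta$ be small. The origin and the points of norm greater than $\delta$ form a $\delta$-separated $\delta$-cover of log-size at most $(2\delta)^{-p}$. This set is $C\delta^{-2-p}$-thin. Integrating Lemma A.2 gives $L(n)\lesssim\delta^2+1/n$ whenever $n\ge C'\delta^{-2-p}$.

In the other direction, at least $\exp(c\delta^{-p})$ points have norm in $[\delta,2\delta]$, and their mutual distances lie in $[\delta,4\delta]$. Lemma A.1 gives $L(n)\gtrsim\delta^2$ whenever $n\le c'\delta^{-2-p}$. Since $2/(2+p)=\alpha$, we obtain $L(n)\asymp(n+1)^{-\alpha}$.

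**Risks.** The bounds $TL(T-1)\le R_T\le\sum_{n<T}L(n)$ give $R_T\asymp T^{1-\alpha}$. Theorem 3.4 with $S=1$ then gives $\mathrm{Risk}_{1,T}\lesssim T^{1-\alpha}\log(2T)$. Finally,

$$F_{1,T}\asymp\min_{0\le\tau\le T}\{\tau+(T-\tau)(\tau+1)^{-\alpha}\}\asymp T^{1/(1+\alpha)}.\qquad∎$$
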